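# A Hybrid Projection Algorithm with Varying Mappings: The Exact Trade-Off between Relaxation and Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid projection algorithm of Cianciaruso, Marino, Muglia and Yao in a Hilbert space, allowing the coefficients $\alpha_n$ to tend to $1$ and the mappings not to converge. We keep their upper bounds on the step sizes, and assume that common fixed points exist and are the only points asymptotically fixed along a subsequence. We prove strong convergence under one condition that weighs $1-\alpha_n$ against a drift $\eta_n$ and a nonincreasing fluctuation $\varepsilon_n$ of the mappings. In infinite dimension this condition is also necessary for convergence on all data with the given bounds. For $1-\alpha_n=n^{-a}$, $\eta_n=n^{-b}$, $\varepsilon_n=n^{-c}$, with $a,c\ge0$ and $0\le b\le1$, it reads $2a\le1+\min\{b,2c\}$. We apply the result to a mixed equilibrium problem and a variational inequality. For that application we show that $\sum(1-\alpha_n)=\infty$ is not sufficient, even in $\mathbb R^3$ with convergent step sizes.

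## 1. Introduction

This paper determines how far a hybrid projection algorithm can be under-relaxed when its mappings change from step to step. Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The following notion is due to Browder and Petryshyn [2].

**Definition 1.1.** For $0\le k<1$, a mapping $S:C\to C$ is a *$k$-strict pseudocontraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$

Put $S_k=kI+(1-k)S$. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $T_n,V_n:H\to C$ be firmly nonexpansive. Cianciaruso, Marino, Muglia and Yao [1] considered the algorithm
$$
\begin{gathered}
x_1\in C,\qquad C_1=C,\\
u_n=T_n(I-r_nA)x_n,\qquad z_n=V_n(I-\lambda_nB)u_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)S_kz_n,\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .
\end{gathered}\tag{1.1}
$$
(In [1], $T_n$ and $V_n$ are printed as mappings from $C$ to $H$. We use the reading under which (1.1) is defined, as in the examples of [1].) We write
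$$R_n=T_n(I-r_nA),\qquad W_n=V_n(I-\lambda_nB),\qquad U_n=S_kW_nR_n,$$
$$F=\operatorname{Fix}(S)\cap\bigcap_n\big(\operatorname{Fix}(R_n)\cap\operatorname{Fix}(W_n)\big).$$
Theorem 3.1 of [1] gives $x_n\to P_Fx_1$ under these assumptions: $F\ne\emptyset$; $\sup\alpha_n<1$; the steps $r_n$ and $\lambda_n$ stay in compact subintervals of $(0,2\alpha)$ and $(0,2\beta)$; and $R_n$, $W_n$ converge pointwise to mappings with fixed point sets $\bigcap_n\operatorname{Fix}(R_n)$ and $\bigcap_n\operatorname{Fix}(W_n)$.

Hybrid methods go back to Haugazeau [3]; see also Bauschke and Combettes [4] and Nakajo and Takahashi [5]. Scheme (1.1) is an instance of the shrinking projection method of Takahashi, Takeuchi and Kubota [6]. Asymptotic conditions that replace convergence of the mappings appear in [4, 6–8]. Kimura and Takahashi [9] weakened the condition on the coefficients to $\liminf\alpha_n<1$, for a fixed family of relatively nonexpansive mappings. Later extensions concern other cuts [10], countable systems of problems [11] and random outer approximations [12]. In the results for the cuts in (1.1) that we know of, $1-\alpha_n$ stays away from zero at least along a subsequence. Mann's iteration for a single mapping, by contrast, needs only a divergent series for weak convergence [13].

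We show that the right condition for (1.1) depends on how the mappings vary. Suppose that, on bounded sets, $U_n$ is within $O(\varepsilon_n)$ of a nonexpansive mapping $\widetilde U_n$ that moves by $O(\eta_n)$ at step $n$, where $(\varepsilon_n)$ is nonincreasing. Divide $\mathbb N$ into consecutive blocks $I_j$, on each of which the partial sums of $(\eta_n)$ advance by about one unit. Our condition is that
$$\sum_j\Big(\sum_{n\in I_j\setminus Z}(1-\alpha_n)\Big)^2+\sum_{n\in Z}\frac{(1-\alpha_n)^2}{\varepsilon_n^2}=\infty\quad\text{for every }Z\subset\{n:\varepsilon_n>0\}.\tag{1.2}$$
Theorem 3.1 proves convergence under (1.2), provided $F\neq\emptyset$, the steps stay away from $2\alpha$ and $2\beta$, and asymptotically fixed points belong to $F$. It contains the theorem of [1]. Theorem 3.3 shows that whenever (1.2) fails, there is a counterexample with the prescribed $\alpha_n,\eta_n,\varepsilon_n$ in every infinite-dimensional Hilbert space. The extreme cases of (1.2) are $\sum(1-\alpha_n)^2=\infty$, when nothing is known about the variation, and $\sum(1-\alpha_n)=\infty$, when the variation is summable. Our main concern is the range between them, where a continuum of thresholds appears.

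The motivating application in [1] is the mixed equilibrium problem
$$\text{find }x\in C\text{ with }\ \Phi(x,y)+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in C,$$
coupled with the variational inequality $\langle Bx,y-x\rangle\ge0$, $y\in C$. We denote the solution sets by $MEP(\Phi,A)$ and $VI(C,B)$. Theorem 3.5 treats this application with oscillating step sizes and $\alpha_n\to1$. Proposition 3.6 shows that the variation of the two step sizes alone can destroy convergence.

## 2. Preliminaries

Let $K\subset H$ be nonempty, closed and convex. A point $z\in K$ equals $P_Kx$ if and only if
$$\langle z-x,w-z\rangle\ge0,\qquad w\in K.\tag{2.1}$$
Consequently
$$\|w-P_Kx\|^2\le\|w-x\|^2-\|P_Kx-x\|^2,\qquad w\in K.\tag{2.2}$$

**Definition 2.1.** A mapping $A$ is *$\alpha$-inverse strongly monotone*, $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. It is *firmly nonexpansive* if this holds with $\alpha=1$.

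Metric projections are firmly nonexpansive. The next two lemmas are standard.

**Lemma 2.2** (see [2]). *If $S$ is a $k$-strict pseudocontraction, then $S_k$ is nonexpansive and $\operatorname{Fix}(S_k)=\operatorname{Fix}(S)$.*

**Lemma 2.3.** *Let $T:H\to C$ be firmly nonexpansive, $A:C\to H$ be $\alpha$-inverse strongly monotone, and $0<r\le\bar r<2\alpha$. Then $R=T(I-rA)$ is nonexpansive. Moreover, with $\gamma=\frac12\min\{1,(2\alpha-\bar r)/\bar r\}$,*
$$\|Rx-p\|^2\le\|x-p\|^2-\gamma\|x-Rx\|^2,\qquad x\in C,\ p\in\operatorname{Fix}(R).$$

*Proof.* For $x,y\in C$ put $v=r(Ax-Ay)$ and $v'=x-y-v-(Rx-Ry)$. Then
$$\|Rx-Ry\|^2\le\|x-y-v\|^2-\|v'\|^2\le\|x-y\|^2-\tfrac{2\alpha-r}{r}\|v\|^2-\|v'\|^2.$$
For $y=p$ we have $v+v'=x-Rx$, and $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. □

Fix nonnegative sequences $(\eta_n)$ and $(\varepsilon_n)$, the latter nonincreasing. Put
$$\nu_n=\sum_{i<n}\eta_i,\qquad I_j=\{n\in\mathbb N:j\le\nu_n<j+1\},\quad j=0,1,\dots$$
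The blocks $I_j$ are intervals that partition $\mathbb N$. Some may be empty, and one is infinite if $\sum\eta_n<\infty$.

**Definition 2.4.** A nonnegative sequence $(t_n)$ is *negligible* if there is $Z\subset\{n:\varepsilon_n>0\}$ such that
$$\sum_j\Big(\sum_{n\in I_j\setminus Z}t_n\Big)^2+\sum_{n\in Z}\frac{t_n^2}{\varepsilon_n^2}<\infty.$$

A nonnegative sequence that is eventually bounded by a multiple of a negligible sequence is negligible, with the same $Z$.

Our main tool is a version of Browder's approximating curve [15], which we will compute on each of the sets $C_n$. Put $q(w)=\frac12\|w\|^2$. Let $K\subset C$ be nonempty, closed and convex, and let $G:C\to H$ be $\frac14$-Lipschitz. For $s\in[0,1]$ the contraction $w\mapsto P_K(-sGw)$ has a unique fixed point $\zeta(s)$. By (2.1), it is the only point of $K$ satisfying
$$\langle\zeta(s)+sG\zeta(s),w-\zeta(s)\rangle\ge0,\qquad w\in K,\tag{2.3}$$
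or, equivalently,
$$s\langle G\zeta(s),\zeta(s)-w\rangle\le q(w)-q(\zeta(s))-\tfrac12\|w-\zeta(s)\|^2,\qquad w\in K.\tag{2.4}$$
Write $x=\zeta(0)=P_K0$. We call
$$\phi(s)=\frac{q(\zeta(s))-q(x)}{s^2}\ge0,\qquad 0<s\le1,$$
the *profile* of $(K,G)$.

**Lemma 2.5.** *With this notation the following hold.*

(a) *The curve $\zeta$ is Lipschitz, $\|\zeta(s)-x\|\le\frac43\|Gx\|$, and $\|G\zeta(s)\|\le\frac43\|Gx\|$.*

(b) *If $\langle v,x-\zeta(s)\rangle=0$, then $\phi(s)\le\|Gx-v\|^2$. In particular $\phi\le\|Gx\|^2$.*

(c) *Let $\hat G:C\to H$ be $\frac14$-Lipschitz and let $\hat\phi$ be the profile of $(K,\hat G)$. If $\|G\zeta(s)-\hat G\zeta(s)\|\le\eta$, then $\hat\phi(s)\le\phi(s)+2\eta\|\hat Gx\|$.*

(d) *If $w\in K$, $\delta=q(w)-q(x)$ and $0<\theta\le1$, then*
$$\langle Gx,x-w\rangle\le2\int_0^\theta\min\Big\{\phi(s),\frac{\delta}{s^2}\Big\}\,ds+\frac{2\delta}{\theta}.$$

*Proof.* (a) Since $P_K$ is nonexpansive,
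$$\|\zeta(s)-\zeta(u)\|\le|s-u|\,\|G\zeta(s)\|+\tfrac14\|\zeta(s)-\zeta(u)\|.$$
Taking $s=0$ gives the first bound, and the second follows from it. The same inequality then shows that $\zeta$ is Lipschitz.

(b) Write $\zeta=\zeta(s)$. By (2.4) with $w=x$,
$$s^2\phi(s)\le s\langle G\zeta,x-\zeta\rangle-\tfrac12\|x-\zeta\|^2\le s\langle Gx-v,x-\zeta\rangle-\tfrac14\|x-\zeta\|^2\le s^2\|Gx-v\|^2.$$

(c) Let $\hat\zeta$ be the point at $s$ of the curve of $(K,\hat G)$. We have $\|\zeta-\hat\zeta\|\le s\eta+\frac14\|\zeta-\hat\zeta\|$, so $\|\zeta-\hat\zeta\|\le\frac43s\eta$. By (2.4) for $\hat\zeta$ and by (a),
$$q(\hat\zeta)-q(\zeta)\le s\langle\hat G\hat\zeta,\zeta-\hat\zeta\rangle\le\tfrac{16}{9}s^2\eta\|\hat Gx\|.$$

(d) If $\delta=0$ then $w=x$, so assume $\delta>0$. Put $\omega(s)=q(\zeta(s))-q(x)$. A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative. At a point $s\in(0,1)$ of differentiability, use (2.3) with $w=\zeta(u)$ and let $u\to s$ from both sides. This gives
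$$\omega'(s)=\langle\zeta(s),\zeta'(s)\rangle=-s\langle G\zeta(s),\zeta'(s)\rangle.$$
Firm nonexpansiveness of $P_K$ gives
$$\tfrac34\|\zeta(u)-\zeta(s)\|^2\le(s-u)\langle G\zeta(s),\zeta(u)-\zeta(s)\rangle.$$
Hence $\frac34\|\zeta'(s)\|^2\le\omega'(s)/s$, and in particular $\omega$ is nondecreasing.

Let $s_0>0$ be the largest $s\le\theta$ with $\omega(s)\le\delta$. Put $z=\zeta(s_0)$ and
$$\ell=\int_0^{s_0}\|\zeta'\|\,ds,\qquad \Lambda=\int_0^{s_0}\frac{\omega'(s)}{s}\,ds=\frac{\omega(s_0)}{s_0}+\int_0^{s_0}\phi\,ds.$$
The integration by parts is justified because $\omega(s)=O(s^2)$ by (b). The Cauchy–Schwarz inequality gives $\ell^2\le\frac43\Lambda$. Since $\|G\zeta(s)-Gx\|\le\ell/4$ for $s\le s_0$,
$$\langle Gx,x-z\rangle=\Lambda+\int_0^{s_0}\langle G\zeta-Gx,\zeta'\rangle\,ds\le\Lambda+\frac{\ell^2}{4}.$$
By (2.4),
$$\langle Gx,z-w\rangle\le\frac{\delta-\omega(s_0)}{s_0}-\frac{\|w-z\|^2}{2s_0}+\frac\ell4\|w-z\|\le\frac{\delta-\omega(s_0)}{s_0}+\frac{\ell^2}{32}.$$
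Adding these estimates, we obtain
$$\langle Gx,x-w\rangle\le2\Big(\Lambda+\frac{\delta-\omega(s_0)}{s_0}\Big)=2\Big(\int_0^{s_0}\phi\,ds+\int_{s_0}^\theta\frac{\delta}{s^2}\,ds+\frac\delta\theta\Big).$$
This is the assertion, because $\phi(s)\le\delta/s^2$ for $s\le s_0$ and $\phi(s)>\delta/s^2$ for $s_0<s\le\theta$. □

The next lemma bounds the depth of a cut by the resulting decrease of the profile. We write $a_+=\max\{a,0\}$.

**Lemma 2.6.** *Let $g\in H$, $\tau>0$ and $\varepsilon\ge\|g-Gx\|$. Suppose that*
$$K^+=\{w\in K:\langle g,x-w\rangle\ge\tau\}\neq\emptyset.$$
*Let $\phi^+$ be the profile of $(K^+,G)$, and put*
$$x^+=P_{K^+}0,\quad\delta=q(x^+)-q(x),\quad\psi=(\phi-2\varepsilon^2)_+,\quad\psi^+=(\phi^+-2\varepsilon^2)_+.$$
*Then, for every $\sigma\in(0,1]$,*
$$\min\Big\{\sigma\tau,\frac{\tau^2}{10\varepsilon^2}\Big\}\le4\sigma\int_0^\sigma(\psi-\psi^+)\,ds+9\delta.\tag{2.5}$$
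*For $\varepsilon=0$ the minimum is understood to be $\sigma\tau$.*

*Proof.* Let $\zeta^+$ be the curve of $(K^+,G)$. If $\langle g,x-\zeta^+(s)\rangle>\tau$, then (2.3) for $\zeta^+(s)$ extends from $K^+$ to $K$ by convexity, so $\zeta^+(s)=\zeta(s)$. This cannot happen at $s=0$, since $x\notin K^+$. Thus $\langle g,x-x^+\rangle=\tau$. Also $\|x^+-x\|^2\le2\delta$ by (2.2).

For each $s>0$ there are therefore two possibilities. Either $\zeta^+(s)=\zeta(s)$, and then $\phi^+(s)=\phi(s)-\delta/s^2$. Or $\langle g,x^+-\zeta^+(s)\rangle=0$, and then Lemma 2.5(b) gives
$$\phi^+(s)\le\|Gx^+-g\|^2\le2\varepsilon^2+\delta.$$
In both cases $\psi^+(s)\le(\psi(s)-\delta/s^2)_++\delta$. Hence
$$0\le Q:=\int_0^\sigma\min\{\psi(s),\delta/s^2\}\,ds\le\int_0^\sigma(\psi-\psi^+)\,ds+\delta.$$

Let $\theta=\min\{\sigma,\tau/(10\varepsilon^2)\}$. By Lemma 2.5(d) with $w=x^+$,
$$\tau\le\varepsilon\sqrt{2\delta}+\langle Gx,x-x^+\rangle\le\Big(\theta\varepsilon^2+\frac{\delta}{2\theta}\Big)+2(Q+2\theta\varepsilon^2)+\frac{2\delta}{\theta}\le\frac\tau2+2Q+\frac{5\delta}{2\theta}.$$
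Therefore $\theta\tau\le4\sigma Q+5\delta$, which implies (2.5). □

## 3. Main Theorem

**Theorem 3.1.** *Let $S:C\to C$ be a $k$-strict pseudocontraction, let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $T_n,V_n:H\to C$ be firmly nonexpansive. Let $(x_n)$ be generated by (1.1), where*
$$\alpha_n\in[0,1],\qquad r_n,\lambda_n>0,\qquad\sup_nr_n<2\alpha,\qquad\sup_n\lambda_n<2\beta.$$
*Let $(\eta_n)$ and $(\varepsilon_n)$ be nonnegative sequences, with $(\varepsilon_n)$ nonincreasing. Assume that:*

(C1) *$F\ne\emptyset$;*

(C2) *every $x\in\operatorname{Fix}(S)$ with $\liminf_n(\|x-R_nx\|+\|x-W_nx\|)=0$ belongs to $F$;*

(C3) *there are nonexpansive mappings $\widetilde U_n:C\to H$ such that, for each bounded $D\subset C$ and some constant $M_D$,*
$$\|U_nx-\widetilde U_nx\|\le M_D\varepsilon_n,\qquad\|\widetilde U_{n+1}x-\widetilde U_nx\|\le M_D\eta_n,\qquad x\in D,\ n\in\mathbb N;$$

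(C4) *$(1-\alpha_n)$ is not negligible, that is, (1.2) holds.*

*Then $(x_n)$ converges strongly to $P_Fx_1$.*

*Proof.* Put $t_n=1-\alpha_n$. By Lemmas 2.2 and 2.3, $F$ is closed and convex, and each $U_n$ is nonexpansive and fixes every point of $F$. Let $p=P_Fx_1$ and $d=\|x_1-p\|$.

*Step 1. The sequence is well defined and converges to a point $\bar x$ with $\|\bar x-x_1\|\le d$.*

We have $y_n=x_n-t_n(x_n-U_nx_n)$. Define
$$g_n=\tfrac18(x_n-U_nx_n),\qquad\tau_n=4t_n\|g_n\|^2.$$
If $\tau_n=0$, then $C_{n+1}=C_n$. Otherwise
$$C_{n+1}=\{w\in C_n:\langle g_n,x_n-w\rangle\ge\tau_n\}.\tag{3.1}$$
Since $\|y_n-w\|\le\|x_n-w\|$ for $w\in F$, induction shows that $C_n$ is closed, convex and contains $F$. Thus $\|x_n-x_1\|\le d$, and (2.2) gives
$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2,\qquad m\ge n.\tag{3.2}$$
So $\|x_n-x_1\|$ is nondecreasing and bounded, and $(x_n)$ is a Cauchy sequence.

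Steps 2 and 3 involve only $U_n$, $\widetilde U_n$ and $C_n$. In those steps we translate so that $x_1=0$, and we put
$$\delta_n=q(x_{n+1})-q(x_n)\ge0,\qquad E_j=\sum_{n\in I_j}\delta_n.$$
Then $\sum_jE_j\le d^2/2$.

*Step 2. There are constants $M,L>0$ such that, for all $j$ and all $\sigma\in(0,1]$,*
$$\sum_{n\in I_j}\min\Big\{\sigma\tau_n,\frac{\tau_n^2}{10M^2\varepsilon_n^2}\Big\}\le4L\sigma^2+9E_j.\tag{3.3}$$
*Terms with $\tau_n=0$ are understood to be zero.*

The mappings $G_n=\frac18(I-\widetilde U_n)$ are $\frac14$-Lipschitz. The sequences $(x_n)$, $(g_n)$ and $(\varepsilon_n)$ are bounded. So by (C3) there is $M>0$ with
$$\|g_n-G_nx_n\|\le M\varepsilon_n,\qquad\|G_nx_m\|\le M\qquad\text{for all }m,n.$$
By Lemma 2.5(a), the curves of all the pairs $(C_m,G_n)$ lie in one bounded subset of $C$. On that subset, (C3) gives $\|G_{n+1}w-G_nw\|\le M'\eta_n$ for some constant $M'$.

Let $\phi_n$ and $\phi_n^+$ be the profiles of $(C_n,G_n)$ and $(C_{n+1},G_n)$, and set
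$$\psi_n=(\phi_n-2M^2\varepsilon_n^2)_+,\qquad\psi_n^+=(\phi_n^+-2M^2\varepsilon_n^2)_+.$$
Lemma 2.5(b) gives $\psi_n\le M^2$. Lemma 2.5(c), applied on $C_{n+1}$, and the monotonicity of $(\varepsilon_n)$ give
$$\psi_{n+1}\le\psi_n^++2MM'\eta_n+2M^2(\varepsilon_n^2-\varepsilon_{n+1}^2).$$
If $m\le l$ belong to the same block, then $\sum_{n=m}^{l-1}\eta_n<1$. Therefore, pointwise on $(0,1]$,
$$\sum_{n=m}^l(\psi_n-\psi_n^+)=\psi_m-\psi_l^++\sum_{n=m}^{l-1}(\psi_{n+1}-\psi_n^+)\le M^2+2MM'+2M^2\varepsilon_1^2=:L.$$

When $\tau_n>0$, apply Lemma 2.6 to the cut (3.1), with $G=G_n$ and $\varepsilon=M\varepsilon_n$. When $\tau_n=0$, both sides of (2.5) vanish. Summing over $m\le n\le l$ and letting this interval exhaust $I_j$ proves (3.3).

*Step 3. The sequence $(\tau_n)$ is negligible.*

Define $\sigma_j\in(0,1]$ by
$$\sigma_j^2=\frac{E_j+2^{-j}}{d^2+1}.$$
Then $\sum_j\sigma_j^2<\infty$. For $\sigma=\sigma_j$, the right side of (3.3) is at most $L'\sigma_j^2$, where $L'=4L+9(d^2+1)$. Let
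$$Z=\bigcup_j\{n\in I_j:\tau_n<10M^2\sigma_j\varepsilon_n^2\}.$$
Clearly $\varepsilon_n>0$ on $Z$, and (3.3) yields
$$\sum_{n\in I_j\setminus Z}\tau_n\le L'\sigma_j,\qquad\sum_{n\in I_j\cap Z}\frac{\tau_n^2}{\varepsilon_n^2}\le10M^2L'\sigma_j^2.$$
Square the first inequality and sum both over $j$. This proves the claim.

*Step 4. $\liminf_n\|\bar x-U_n\bar x\|=0$.*

If $\liminf_n\|g_n\|>0$, then $t_n$ is eventually bounded by a multiple of $\tau_n$. By Step 3, $(t_n)$ would be negligible, contrary to (C4). Hence $\liminf_n\|x_n-U_nx_n\|=0$. The claim follows from
$$\|\bar x-U_n\bar x\|\le\|x_n-U_nx_n\|+2\|x_n-\bar x\|.$$

*Step 5. $\bar x=P_Fx_1$.*

Take a subsequence along which $U_n\bar x\to\bar x$. By Lemmas 2.2 and 2.3, there is $\gamma>0$, independent of $n$, such that
$$\gamma\big(\|\bar x-R_n\bar x\|^2+\|R_n\bar x-W_nR_n\bar x\|^2\big)\le\|\bar x-p\|^2-\|U_n\bar x-p\|^2.$$
Along the subsequence we therefore have $R_n\bar x\to\bar x$ and $W_nR_n\bar x\to\bar x$. Nonexpansiveness gives $W_n\bar x\to\bar x$ and $U_n\bar x\to S_k\bar x$. Thus $\bar x\in\operatorname{Fix}(S)$, and (C2) gives $\bar x\in F$. Since $\|\bar x-x_1\|\le d$, we conclude that $\bar x=p$. □

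**Remark 3.2.** Under (C1), condition (C3) always holds with $\widetilde U_n=U_n$, $\varepsilon_n=0$ and $\eta_n=1$, because $\|U_{n+1}x-U_nx\|\le2\|x-p\|$. The nonempty blocks are then singletons, and (C4) becomes $\sum(1-\alpha_n)^2=\infty$. This holds whenever $\liminf\alpha_n<1$. The assumptions of [1] on the pointwise limits of $R_n$ and $W_n$ imply (C2). Hence Theorem 3.1 contains [1, Theorem 3.1].

In this special case Steps 2 and 3 could be replaced by the familiar estimate $\|x_n-y_n\|\le2\|x_{n+1}-x_n\|$ together with (3.2). That estimate gives no conclusion once $\sum(1-\alpha_n)^2<\infty$.

We now show that (C4) cannot be weakened for any choice of the three sequences. This remains so if the convergence assumptions of [1] on the mappings are added.

**Theorem 3.3.** *Let $H$ be infinite dimensional. Let $(\eta_n)$ and $(\varepsilon_n)$ be as in Theorem 3.1, let $\alpha_n\in[0,1]$, and suppose that $(1-\alpha_n)$ is negligible. Then there are a closed convex set $C$, a point $x_1\in C$ and firmly nonexpansive mappings $T_n:H\to C$ with the following properties, where $A=B=0$, $S=I$ and $V_n=P_C$:*

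(i) *conditions (C1)–(C3) hold;*

(ii) *$(T_n)$ converges uniformly to a mapping $T$, and $\operatorname{Fix}(T)=\operatorname{Fix}(T_n)=F=\{0\}$;*

(iii) *the sequence (1.1) satisfies $\|x_n\|\ge5/6$ for all $n$.*

*Proof.* Put $t_n=1-\alpha_n$ and take $Z$ from Definition 2.4. A convergent nonnegative series remains convergent after multiplication by weights that tend to infinity slowly enough. So we can choose $\mu_j\in(0,\frac1{16}]$ and $0\le\hat\varepsilon_n\le\min\{\varepsilon_n,\frac1{16}\}$, both tending to zero and with $\hat\varepsilon_n>0$ on $Z$, such that
$$\sum_j\Big(\sum_{n\in I_j\setminus Z}\frac{t_n}{\mu_j}\Big)^2+\sum_{n\in Z}\frac{t_n^2}{\hat\varepsilon_n^2}<\infty.$$
Set $\theta_n=\kappa t_n/\mu_j$ for $n\in I_j\setminus Z$, and $\theta_n=\kappa t_n/\hat\varepsilon_n$ for $n\in Z$. Put $\Theta_j=\sum_{n\in I_j\setminus Z}\theta_n$. Here $\kappa\in(0,\frac18]$ is chosen so small that
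$$\Sigma:=\sum_j\Theta_j^2+\sum_{n\in Z}\theta_n^2\le\frac1{360}.$$
In particular $\theta_n\le1/6$.

*Step 1. The data.*

Choose an orthonormal family consisting of $e$, $(e'_j)_{j\ge0}$ and $(e''_n)_{n\ge1}$. Let
$$C=\{x:\|x\|\le2\langle x,e\rangle\},\qquad x_1=e.\tag{3.4}$$
This cone contains the closed ball of radius $1/3$ about $e$. With $\chi(u)=(1-\operatorname{dist}(u,[0,1]))_+$, define
$$v(u)=\sum_j\mu_j\chi(u-j)e'_j,\qquad a_n=e+v(\nu_n)+\hat\varepsilon_ne''_n,\qquad T_nx=P_C(x-\kappa a_n).$$
At most three terms of $v(u)$ are nonzero. Hence $v$ is $1$-Lipschitz, $\|a_n-e\|\le1/4$, and $v(u)\to0$ as $u\to\infty$. Since $(\nu_n)$ is monotone, $(a_n)$ converges. Thus $(T_n)$ converges uniformly.

If $\|a-e\|\le1/4$, then $\langle a,x\rangle\ge\|x\|/4$ on $C$. By (2.1), the fixed points of $P_C(\,\cdot-\kappa a)$ are the minimizers of $\langle a,\cdot\rangle$ on $C$, so $0$ is the only one. This proves (ii), (C1) and (C2). We have $U_n=T_n$ on $C$, and (C3) holds with
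$$\widetilde U_nx=P_C\big(x-\kappa e-\kappa v(\nu_n)\big).$$

*Step 2. The numbers $\rho_n=\|x_n-e\|^2$ satisfy $\rho_n\le1/36$.*

We have $\rho_1=0$. Assume the bound for all $n\le N$. For these indices $x_n-\kappa a_n\in C$, so $x_n-U_nx_n=\kappa a_n$. The $n$th cut is absent if $t_n=0$, and otherwise it is
$$\langle a_n,x_n-w\rangle\ge\tfrac12\kappa t_n\|a_n\|^2.$$
The right side is at most $\kappa t_n$.

Let $b_n=e'_j$ for $n\in I_j\setminus Z$, and $b_n=e''_n$ for $n\in Z$. Then $\langle a_i,b_n\rangle\ge0$ for every $i$, and $\theta_n\langle a_n,b_n\rangle=\kappa t_n$. So for $n\le N$ the point $x_n-\theta_nb_n$, which lies in $C$, satisfies the first $n$ cuts. Consequently
$$\rho_{n+1}-\rho_n\le2\theta_n|\langle x_n-e,b_n\rangle|+\theta_n^2,\qquad n\le N.\tag{3.5}$$

Suppose $m\le N$ and $b$ is a unit vector orthogonal to $a_1,\dots,a_{m-1}$. Then $x_m\pm b/6\in C_m$, so $\langle x_m-e,b\rangle=0$ by (2.1). In particular, the inner product in (3.5) vanishes for $n\in Z$.

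For $n\in I_j\setminus Z$, let $m\le n$ be the least index with $\nu_m\ge j-1$. Then $e'_j$ is orthogonal to $a_1,\dots,a_{m-1}$, and (3.2) gives
$$|\langle x_n-e,e'_j\rangle|^2\le\|x_n-x_m\|^2\le\rho_n-\rho_m\le\Delta_{j-1}+\Delta_j.$$
Here $\Delta_j=\sum_{i\in I_j,\,i\le N}(\rho_{i+1}-\rho_i)$ and $\Delta_{-1}=0$. Summing (3.5) over a block, we get
$$
\begin{aligned}
\Delta_j&\le2\Theta_j\sqrt{\Delta_{j-1}+\Delta_j}+\Theta_j^2+\sum_{n\in I_j\cap Z}\theta_n^2\\
&\le\tfrac14(\Delta_{j-1}+\Delta_j)+5\Theta_j^2+\sum_{n\in I_j\cap Z}\theta_n^2.
\end{aligned}
$$
Summation over $j$ gives $\rho_{N+1}\le\frac12\rho_{N+1}+5\Sigma$. Hence $\rho_{N+1}\le1/36$. This completes the induction and proves (iii). □

Condition (C4) takes a simple form in the main cases.

**Proposition 3.4.** *Write $t_n=1-\alpha_n$.*

(a) *If $\varepsilon_n\equiv0$, then (C4) is equivalent to $\sum_j\big(\sum_{n\in I_j}t_n\big)^2=\infty$.*

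(b) *If $\sum\eta_n<\infty$, then (C4) is equivalent to*
$$\sum_{n:\,t_n>0}\frac{t_n^2}{t_n+\varepsilon_n^2}=\infty.$$

(c) *If $t_n=n^{-a}$, $\eta_n=n^{-b}$ and $\varepsilon_n=n^{-c}$, with $a,c\ge0$ and $0\le b\le1$, then (C4) is equivalent to*
$$2a\le1+\min\{b,2c\}.$$

*Proof.* In (a), the only admissible set is $Z=\emptyset$.

In (b), there are finitely many nonempty blocks. So $(t_n)$ is negligible exactly when $\sum_{n\notin Z}t_n+\sum_{n\in Z}t_n^2/\varepsilon_n^2<\infty$ for some admissible $Z$. The best choice is $Z=\{n:t_n<\varepsilon_n^2\}$. The resulting terms are within a factor $2$ of $t_n^2/(t_n+\varepsilon_n^2)$.

In (c), all blocks are finite and nonempty. Let $m=\min I_j$ and $l=\max I_j$. Then $\log(l/m)\le\sum_{i=m}^{l-1}i^{-b}<1$, so $n\asymp m$ on $I_j$, with constants independent of $j$. For $j\ge1$, the inequalities $\nu_l-\nu_m<1<\nu_{l+1}-\nu_{m-1}$ give $|I_j|\asymp m^b$. At least half of $I_j$ lies in $Z$, or at least half lies outside $Z$. So the least possible contribution of $I_j$ to (1.2) is comparable to
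$$m^{-2a}\min\{|I_j|^2,\ |I_j|\,m^{2c}\}\asymp\sum_{n\in I_j}n^{\min\{b,2c\}-2a}.$$
The sum over $j$ diverges exactly when $2a\le1+\min\{b,2c\}$. □

When $\varepsilon_n\equiv 0$ and $\sum\eta_n<\infty$, condition (C3) gives the summable variation condition of Aoyama, Kimura, Takahashi and Toyoda [14], and (C4) reduces to $\sum(1-\alpha_n)=\infty$.

We turn to equilibrium problems. Let $\Phi:C\times C\to\mathbb R$ be monotone, that is, $\Phi(x,y)+\Phi(y,x)\le0$. We say that $\Phi$ *has resolvents* if, for all $r>0$ and $x\in H$, some $z\in C$ satisfies
$$\Phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\qquad y\in C.\tag{3.6}$$
By [1, Lemma 3.5], this covers the bifunctions $\Phi=f+h$ of [1, Theorem 3.9]. Adding two inequalities of the form (3.6) shows, as in [1, Lemmas 3.5 and 3.7], that $z=J_rx$ is unique, that $J_r$ is firmly nonexpansive, and that
$$\|J_{r'}x-J_rx\|\le\frac{|r'-r|}{r}\|J_rx-x\|.\tag{3.7}$$

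**Theorem 3.5.** *Let $S,A,B,(\eta_n),(\varepsilon_n)$ be as in Theorem 3.1, and let $\Phi$ be a monotone bifunction that has resolvents. Suppose that*
$$F=\operatorname{Fix}(S)\cap MEP(\Phi,A)\cap VI(C,B)\ne\emptyset.$$
*Let $\pi_n=(r_n,\lambda_n)$ and $\tilde\pi_n$ lie in a compact rectangle $\Pi\subset(0,2\alpha)\times(0,2\beta)$, with*
$$|\pi_n-\tilde\pi_n|\le M\varepsilon_n,\qquad|\tilde\pi_{n+1}-\tilde\pi_n|\le M\eta_n$$
*for some constant $M$. If $\alpha_n\in[0,1]$ satisfies (1.2), then the sequence (1.1) with $T_n=J_{r_n}$ and $V_n=P_C$ converges strongly to $P_Fx_1$.*

*Proof.* Put $R(r)=J_r(I-rA)$ and $W(\lambda)=P_C(I-\lambda B)$. By (3.6) and (2.1), their fixed point sets are $MEP(\Phi,A)$ and $VI(C,B)$, whatever the positive parameters. This gives (C1).

For $(r,\lambda)\in\Pi$ these mappings are nonexpansive and have a common fixed point, so they are uniformly bounded on bounded sets. The mappings $A$ and $B$ are Lipschitz, hence also bounded on bounded sets. By (3.7),
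$$\|R(r')x-R(r)x\|\le|r'-r|\Big(\|Ax\|+\frac1r\|R(r)x-x+rAx\|\Big),$$
and also $\|W(\lambda')x-W(\lambda)x\|\le|\lambda'-\lambda|\,\|Bx\|$. Thus $U(r,\lambda)x=S_kW(\lambda)R(r)x$ is Lipschitz in $(r,\lambda)\in\Pi$, uniformly for $x$ in bounded sets. So (C3) holds with $\widetilde U_n=U(\tilde\pi_n)$.

Finally, suppose $R_nx\to x$ and $W_nx\to x$ along a subsequence. Pass to a further subsequence with $\pi_n\to(r,\lambda)\in\Pi$. Then $R(r)x=x=W(\lambda)x$, which proves (C2). Now apply Theorem 3.1. □

For example, let $0\le b<1$ and
$$r_n=\alpha\big(1+\tfrac12\sin n^{1-b}\big),\qquad\lambda_n=\beta\big(1+\tfrac12\cos n^{1-b}\big).$$
These steps do not converge. Proposition 3.4(c), with $\tilde\pi_n=\pi_n$ and $c=1/2$, nevertheless permits $\alpha_n=1-n^{-(1+b)/2}$.

The counterexample of Theorem 3.3 uses infinitely many directions. Our last result shows that the variation matters even in dimension three, when nothing varies except the parameters.

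**Proposition 3.6.** *In $H=\mathbb R^3$ there are data for Theorem 3.5, with $\Phi=0$, constant operators $A,B$ and a nonexpansive $S$, and there are parameters satisfying*
$$(r_n,\lambda_n)\to(1,1),\qquad\alpha_n\in[0,1],\qquad\sum_n(1-\alpha_n)=\infty,$$
*such that $(x_n)$ does not converge to a point of $F$.*

*Proof.* Let $e,e_1,e_2$ be an orthonormal basis, and take $C$ and $x_1$ as in (3.4). Put
$$Ax=\frac{e+e_1/4}{40},\qquad Bx=\frac{e+e_2/4}{40},\qquad Sx=P_C\Big(x-\frac{e-(e_1+e_2)/4}{40}\Big).$$
We may take $\alpha=\beta=1$ and $k=0$. Each of the three constant vectors has positive inner product with every point of $C\setminus\{0\}$. Hence $F=\{0\}$.

*Step 1. The available cuts.*

Let $r,\lambda\in[\frac12,\frac32]$ and $\|x-e\|\le1/6$. All three translations then keep $x$ within distance $1/3$ of $e$, so the projections have no effect and
$$x-U(r,\lambda)x=\frac{1+r+\lambda}{40}(e+v),\qquad v=\frac{(r-1)e_1+(\lambda-1)e_2}{4(1+r+\lambda)}.$$
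By the inverse function theorem, every sufficiently small $v\perp e$ arises in this way, with $(r,\lambda)\to(1,1)$ as $v\to0$.

Write $D_n=e-C_n$ and $\hat x_n=e-x_n=P_{D_n}0$. If $\|\hat x_n\|\le1/6$ and $\alpha_n<1$, step $n$ intersects $D_n$ with the half-space
$$\{\xi:\langle e+v,\xi-\hat x_n\rangle\ge\tau\},\qquad\tau=(1-\alpha_n)\frac{1+r_n+\lambda_n}{80}\|e+v\|^2.$$
So at each such step we may prescribe any small $v\perp e$ and any $\tau\in[0,\frac1{40}]$, and then $1-\alpha_n\ge\tau$. The value $\tau=0$ means that no cut is made.

*Step 2. A spiral of targets.*

For a small $\kappa>0$, define
$$o_i=\cos(2\pi\sqrt2\,i)\,e_1+\sin(2\pi\sqrt2\,i)\,e_2,\qquad\xi_i=h_ie+\kappa i^{-5/9}o_i,$$
$$h_1=\tfrac1{100},\qquad h_{i+1}=h_i+200\kappa^2i^{-10/9},$$
$$v_i'=\frac{\kappa i^{-5/9}}{h_i}\,o_i,\qquad v_i''=-\kappa i^{-2/9}o_i.$$
Choose $\kappa$ so small that all $v_i'$ and $v_i''$ are admissible in Step 1, that $\kappa^2\le1/20$, and that $\|\xi_i\|^2/h_i\le1/40$ for all $i$. Then $\|\xi_i\|\le1/40$. We claim that, for $l>i$,
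$$\langle\xi_i,\xi_l-\xi_i\rangle\ge0,\qquad\langle e+v_i'',\xi_l-\xi_i\rangle\ge\frac{\kappa^2}{2i}.\tag{3.8}$$

The first inner product is at least $h_1(h_{i+1}-h_i)-2\kappa^2i^{-10/9}=0$.

For the second, put $m=l-i$. Since $|2m^2-n^2|\ge1$ for every integer $n$, we have $\operatorname{dist}(m\sqrt2,\mathbb Z)\ge1/(4m)$. Hence $1-\cos(2\pi\sqrt2\,m)\ge1/(2m^2)$, and
$$\langle e+v_i'',\xi_l-\xi_i\rangle=h_l-h_i+\kappa^2i^{-2/9}\big(i^{-5/9}-l^{-5/9}\cos(2\pi\sqrt2\,m)\big)\ge h_l-h_i+\frac{\kappa^2i^{-7/9}}{2m^2}.$$
If $m\le i^{1/9}$, the last term is at least $\kappa^2/(2i)$. Otherwise the first $\lceil i^{1/9}\rceil\le i$ increments of $h$ give
$$h_l-h_i\ge200\kappa^2i^{1/9}(2i)^{-10/9}\ge\frac{\kappa^2}{2i}.$$
This proves (3.8).

*Step 3. The choice of parameters.*

We arrange inductively that $D_{2i-1}$ contains $\xi_l$ for all $l\ge i$. This is true for $i=1$. Assume it for $i$, so that $\|\hat x_{2i-1}\|\le1/40$.

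At step $2i-1$ choose
$$v=v_i',\qquad\tau=\frac{\langle\xi_i,\xi_i-\hat x_{2i-1}\rangle}{h_i}.$$
By (2.1),
$$\frac{\|\xi_i-\hat x_{2i-1}\|^2}{h_i}\le\tau\le\frac{\|\xi_i\|^2}{h_i}\le\frac1{40}.$$
If $\tau=0$, the iterate already equals $\xi_i$. If $\tau>0$, the cut is $\langle\xi_i,\xi-\xi_i\rangle\ge0$, and $\xi_i$ is the point of least norm in this half-space. In both cases $\hat x_{2i}=\xi_i$, and by (3.8) the set $D_{2i}$ contains $\xi_l$ for all $l\ge i$.

At step $2i$ choose $v=v_i''$ and $\tau=\kappa^2/(2i)$. By (3.8), $D_{2i+1}$ contains $\xi_l$ for all $l>i$. This completes the induction.

Thus $\|x_n-e\|\le1/40$ for every $n$, whereas $F=\{0\}$. Since $v_i',v_i''\to0$, we have $(r_n,\lambda_n)\to(1,1)$. Finally $1-\alpha_{2i}\ge\kappa^2/(2i)$, so $\sum(1-\alpha_n)=\infty$. □

**Remark 3.7.** Theorems 3.1 and 3.3 give an exact criterion for the whole class of data satisfying (C1)–(C3) in infinite dimension. We do not claim that (1.2) is necessary for each individual problem, in a fixed finite dimension, or in the narrower setting of Theorem 3.5. In that setting, Proposition 3.6 shows that $\sum(1-\alpha_n)=\infty$ is too weak, and the exact condition is left open.
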